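# Minimax Bounds for the Finite Sample Bias of Scatter Statistics at Normal Samples, up to the Breakdown Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** The finite sample breakdown point tells when the maximum bias of a scatter statistic becomes infinite, but not how large the bias must be before then. This question is studied for normal samples of size $n$ in dimension $p\le\gamma n$, with $\gamma<1$ fixed and with unknown mean and covariance. Let $m$ observations be replaced arbitrarily, put $k=n-p-2m$, and measure bias by the largest factor by which the variance of a projection is misstated. For $k\ge1$, and at any fixed sufficiently high confidence level, the minimax bias over all statistics is

$$\varphi=\frac nk\binom np^{1/k}\Big(\log\frac{en}{p+k}\Big)^{1/2}$$

up to constants and a factor of at most $\log^3(e\varphi)$. The order is exactly $\varphi$ when $p=O(k)$, which includes every fixed dimension. It is also exactly $\varphi$ among affine equivariant statistics when $p$ is proportional to $n$. For $k\le0$ the minimax bias is infinite, with or without equivariance.

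One affine equivariant statistic, built from a new scale statistic for the projected data, attains the upper bound for all $m$ at once. Its definition involves a search over subsets and is not computationally practical.

*Key words and phrases.* Breakdown, inliers, maximum bias, minimax estimation, projection based statistics, scatter, sparse data.

## 1. Introduction and summary

For $n$ points in general position in $\mathbb R^p$, an affine equivariant scatter statistic can withstand $m$ replacements only if $n-p-2m\ge1$ [Davies (1987)]. Tyler (1994) showed that projection based statistics can reach this limit; see also the correction of Gather and Hilker (1997). The difficulty he identified is caused by inliers. Some projections of the good data contain $p$ coincident values, and so the univariate scale must be controlled uniformly over projections. This matters most for sparse data, in which $p$ is a sizable fraction of $n$.

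A breakdown point, however, only locates the pole of the maximum bias curve. One would like to know the curve. How small can the bias be made for given $n$, $p$ and $m$, and can a single statistic achieve this for every $m$?

Answers are available in two limiting situations. The classical theory lets $n\to\infty$ with $p$ fixed, which removes the inliers; see Maronna, Stahel and Yohai (1992), Martin and Zamar (1993) and He and Simpson (1993). The high dimensional theory keeps $p/n$ and $\varepsilon=m/n$ small. Chen, Gao and Ren (2018) obtain the minimax rate $(p/n)^{1/2}+\varepsilon$ in Huber's contamination model for $\varepsilon<1/5$ and small $p/n$. Depersin and Lecué (2021) control the projected median absolute deviation (M.A.D.) under replacement when both ratios are small. Ozminkowski, Jiang and Neykov (2026) treat constrained covariance matrices for $\varepsilon<1/32$. Near breakdown, Peng and Neykov (2026) obtain rates for the mean. None of these results describes scatter near the finite sample breakdown point.

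This paper treats every $m$, for normal data with $p\le\gamma n$ and fixed $\gamma<1$. For integers $1\le k\le n-p$, define

$$\varphi(k)=\frac nk\binom np^{1/k}\Big(\log\frac{en}{p+k}\Big)^{1/2}.\tag{1.1}$$

With $k=n-p-2m$, the results are as follows.

1. One affine equivariant statistic has bias at most $C\varphi(k)$, with high probability, simultaneously for all $m$ with $k\ge1$ (Theorem 3.2).
2. For $k\ge1$, every statistic has bias at least $c\varphi(k)(1+p/k)^{-3}$ at some normal model, with probability at least $c$ (Theorem 4.1). Here $1+p/k\le C\log\{e\varphi(k)\}$.
3. If $p$ is proportional to $n$, the factor $(1+p/k)^{-3}$ can be dropped for affine equivariant statistics (Theorem 4.2).
4. For $k\le0$ the minimax bias is infinite, so Davies' bound holds in the minimax sense without equivariance (Theorem 4.3).

For example, fix $p$ and take the largest $m$ that a maximal breakdown statistic tolerates. The minimax bias then has order $n^{p+1}(\log n)^{1/2}$ when $n-p$ is odd. For sparse data it is exponential in $n$. Maximal breakdown also does not ensure optimal bias. For sparse data with $k\to\infty$ and $k=o(n)$, the logarithmic Maronna–Yohai statistic with the modified M.A.D. has bias at least $\varphi(k)^{2-o(1)}$, with probability bounded away from zero (Proposition 4.1).

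The binomial factor in (1.1) measures how close $p+k$ good points can come to a hyperplane. This is a question about the least singular value over row submatrices of a Gaussian matrix, studied by Fickus and Mixon (2012) and Wang (2014). For fixed $k$ and proportional dimension, its exponential rate is known; see Shmalo (2026), Häggblom (2026) and Wen, Häggblom and Yang (2026). Such results concern the good sample alone. A minimax bound also requires two plausible explanations of the same corrupted sample, and a statistic which balances all such explanations. The singular value estimates needed here, which are uniform in $k$, are proved directly.

Section 2 gives the definitions. The statistic is constructed in Section 3, and the lower bounds are in Section 4. Two second moment calculations are deferred to the Appendix.

## 2. Maximum bias and breakdown

A scatter statistic $V$ is a Borel function from samples $\mathbf X=(\mathbf x_1,\dots,\mathbf x_n)$ in $\mathbb R^p$ to positive semidefinite matrices. It is affine equivariant if $V(A\mathbf X+\mathbf b)=AV(\mathbf X)A'$ for all nonsingular $A$ and all $\mathbf b$. For positive definite $\Sigma$, let

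$$\kappa(V,\Sigma)=\sup_{\mathbf a\ne\mathbf 0}\max\Big\{\frac{\mathbf a'V\mathbf a}{\mathbf a'\Sigma\mathbf a},\frac{\mathbf a'\Sigma\mathbf a}{\mathbf a'V\mathbf a}\Big\}\in[1,\infty].$$

The maximum bias under $m$ replacements is

$$b_m(\mathbf X,\Sigma)=\sup_{\mathbf Z}\kappa\{V(\mathbf Z),\Sigma\},\tag{2.1}$$

where $\mathbf Z$ ranges over the samples which differ from $\mathbf X$ in at most $m$ positions. It is infinite precisely when $V$ breaks down at $\mathbf X$, by explosion or implosion, in the sense of Donoho and Huber (1983). As a supremum of a Borel function, it is universally measurable.

Write $P_{\mu,\Sigma}$ for the law of a random sample from $N(\mu,\Sigma)$, and put $P_0=P_{0,I}$. The minimax bias at confidence level $1-\alpha$ is

$$B_\alpha=\inf\Big\{B:\ \sup_{\mu,\Sigma}P_{\mu,\Sigma}\{b_m(\mathbf X,\Sigma)>B\}\le\alpha\ \text{ for some statistic }V\Big\}.\tag{2.2}$$

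The statistics competing in (2.2) may depend on $m$. All the lower bounds use the following standard two-point observation.

**Lemma 2.1.** *If $\mathbf X_1$ and $\mathbf X_2$ agree in at least $n-2m$ positions, then for every statistic and all $\Sigma_1,\Sigma_2$,*
$$b_m(\mathbf X_1,\Sigma_1)\,b_m(\mathbf X_2,\Sigma_2)\ge\kappa(\Sigma_1,\Sigma_2).$$

**Proof.** Some $\mathbf Z$ is within $m$ replacements of both samples, and $\kappa(\Sigma_1,\Sigma_2)\le\kappa\{V(\mathbf Z),\Sigma_1\}\,\kappa\{V(\mathbf Z),\Sigma_2\}$. □

Throughout, $1\le p\le\gamma n$. The positive constants $c$ and $C$ may change from line to line. They depend only on $\gamma$, and on $\alpha$ or $\gamma_0$ where these occur. For $1\le k\le n-p$, write

$$s=p+k,\qquad D=\binom np^{1/k}.$$

A product of $k$ consecutive positive integers, the largest being $N$, is at least $N^kk!/k^k\ge(N/e)^k$. Hence

$$\frac{n-p}{es}\,D\le\binom ns^{1/k}\le\frac{en}{s}\,D.\tag{2.3}$$

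Also, since $\binom np\ge\gamma^{-p}$ and $k^{1/k}\le2$,

$$s/k\le1+C\log D,\qquad p^{1/k}\le2s/k.\tag{2.4}$$

Finally, $\varphi(k)\ge D$, and $\varphi(k)$ is bounded when $k/n$ is bounded away from zero.

## 3. A projection based statistic

### 3.1. Subsets of a normal sample

For an index set $S$, let $W_S(\mathbf X)=\sum_{i\in S}(\mathbf x_i-\bar{\mathbf x}_S)(\mathbf x_i-\bar{\mathbf x}_S)'$, where $\bar{\mathbf x}_S$ is the mean over $S$. If $S\subset H$, then $W_S\preceq W_H$. Put $u(s)=s\log(en/s)$, so that $s\le u(s)\le n$.

**Lemma 3.1.** *With $P_0$-probability at least $1-\alpha$, for all $1\le k\le n-p$ and all $S$ of size $s=p+k$,*

$$c\,\varphi(k)^{-2}I\preceq W_S(\mathbf X)/u(s)\preceq CI.\tag{3.1}$$

**Proof.** The norm of an $s\times p$ standard normal matrix exceeds $2\sqrt s+t$ with probability at most $e^{-t^2/2}$ [Davidson and Szarek (2001), Theorem II.13]. There are at most $e^{u(s)}$ sets of size $s$. Taking $t^2$ to be a large multiple of $u(s)$ and summing over $s$ gives the upper bound, outside an event of probability $\alpha/2$.

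For the lower bound, note that $W_S$ is Wishart with $s-1$ degrees of freedom. Let $\mathbf g$ be an independent standard normal vector. Then $\|\mathbf g\|^2/\mathbf g'W_S^{-1}\mathbf g$ is $\chi_k^2$ and is independent of $\mathbf g$ [Muirhead (1982), Theorem 3.2.12]. Considering the component of $\mathbf g$ along the last eigenvector of $W_S$ shows that

$$P\{\lambda_{\min}(W_S)\le t^2\}\,P(\chi_1^2\ge k)\le P(\mathbf g'W_S^{-1}\mathbf g\ge k/t^2)=P(\chi_k^2\le t^2\|\mathbf g\|^2/k).$$

Now $P(\chi^2_1\ge k)\ge e^{-3k}$, $P(\chi_k^2\le y)\le(ey/k)^{k/2}$ and $E\|\mathbf g\|^k\le s^{k/2}$. Therefore

$$P\{\lambda_{\min}(W_S)\le t^2\}\le(e^4t\sqrt s/k)^k.$$

Take $t^2=c\,u(s)/\varphi(k)^2=c\,sk^2/(nD)^2$. By (2.3), the probability of a failure among the sets of size $s$ is at most $(e^5\sqrt c)^k$. For small $c$, the sum over $k$ is at most $\alpha/2$. □

### 3.2. The univariate scale

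For a univariate sample $\mathbf y$ of size $n$ and an integer $0\le j<(n-p)/2$, let

$$\omega_j(\mathbf y)=\min_{|H|=n-j}\ \max_{S\subset H,\ |S|>p}\frac{W_S(\mathbf y)}{u(|S|)}.$$

This is a squared scale computed after discarding $j$ values. Rather than fixing $j$, define

$$\sigma^2(\mathbf y)=\min_{0\le j<(n-p)/2}\varphi(n-p-2j)\,\omega_j(\mathbf y).\tag{3.2}$$

The statistic $\sigma$ is translation invariant and scale equivariant. The next theorem bounds its bias uniformly over projections, and so quantifies Tyler's (1994) uniform breakdown property.

**Theorem 3.1.** *Suppose $\mathbf X$ satisfies all the inequalities (3.1). If $\mathbf Z$ differs from $\mathbf X$ in at most $m$ positions and $k=n-p-2m\ge1$, then for all unit vectors $\mathbf a$,*
$$c/\varphi(k)\le\sigma^2(\mathbf a'\mathbf Z)\le C\varphi(k).$$

**Proof.** Taking $j=m$, and letting $H$ consist of unchanged positions, gives the upper bound.

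For the lower bound, fix $j$. Put $k_j=n-p-2j$ and $\bar k=(k+k_j)/2$. Every $H$ of size $n-j$ contains $p+\bar k$ unchanged positions, and so $\omega_j(\mathbf a'\mathbf Z)\ge c\varphi(\bar k)^{-2}$. It remains to check that

$$\varphi(\bar k)^2\le2\varphi(k)\varphi(k_j).$$

This holds factor by factor in (1.1). Indeed, $\bar k^2\ge kk_j$ and $2/\bar k\le1/k+1/k_j$. Moreover, $\log\{en/(p+\bar k)\}$ is at most twice the corresponding logarithm for either $k$ or $k_j$. □

### 3.3. The scatter statistic

The Maronna–Yohai approach would approximate $\sigma^2(\mathbf a'\mathbf Z)$ by a quadratic form. The triangle inequality then gives only a bound of order $\varphi(k)^2$. To avoid the square, $\sigma$ is used here to calibrate a short list of candidate shapes. Short lists of candidates are familiar from Charikar, Steinhardt and Valiant (2017), and the length of this one is bounded by the counting argument of Johnson (1962).

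Put
$$h=\lceil(n+p+1)/2\rceil,\qquad d=(n-p)^2/(8n),\qquad l=p+\lceil d\rceil\le h,$$
and write $W_H=W_H(\mathbf Z)$. For each $H$ of size $h$ with $W_H$ nonsingular, let

$$\eta(H)=\min_{S\subset H,\ |S|=l}\lambda_{\min}(W_H^{-1}W_S).$$

Scan these sets in decreasing order of $\eta$. Retain a set if it shares fewer than $l$ indices with each set already retained. If $H_1,\dots,H_r$ are the retained sets, define

$$V^*(\mathbf Z)=\sum_{i=1}^r\Big\{\inf_{\mathbf a\ne\mathbf 0}\frac{\sigma^2(\mathbf a'\mathbf Z)}{\mathbf a'W_{H_i}\mathbf a}\Big\}W_{H_i}.\tag{3.3}$$

If $\eta$ has ties, average (3.3) over all ways of breaking them. An empty sum is zero. Since $\eta$ is affine invariant, $V^*$ is affine equivariant. It is symmetric in the observations and does not involve $m$, $\alpha$ or $\gamma$.

**Theorem 3.2.** *Let $p\le\gamma n$ and $0<\alpha<1$. Under every $P_{\mu,\Sigma}$, with probability at least $1-\alpha$, the statistic $V^*$ satisfies*
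$$b_m(\mathbf X,\Sigma)\le C\varphi(n-p-2m)\qquad\text{for all }0\le m<(n-p)/2.$$

**Proof.** By equivariance, take $\mu=0$ and $\Sigma=I$, and assume (3.1). Fix $m$, a corrupted sample $\mathbf Z$ and a way of breaking ties. The matrix bounds obtained below are preserved by averaging.

Let $N_x$ be the number of retained sets containing the index $x$. Then

$$\frac{r^2h^2}n\le\sum_xN_x^2=\sum_{i,j}|H_i\cap H_j|\le rh+r^2(p+d).$$

Since $h^2/n\ge p+2d$, it follows that $r\le n/d\le8/(1-\gamma)^2$. As a quadratic form, each term of (3.3) is at most $\sigma^2(\mathbf a'\mathbf Z)$. Theorem 3.1 therefore gives $V^*(\mathbf Z)\preceq C\varphi(k)I$.

Since $n-m\ge h$, there is a set $H_0$ of $h$ unchanged positions. Because $d\ge cn$, (3.1) shows that $cnI\preceq W_S\preceq W_{H_0}\preceq CnI$ for every $S\subset H_0$ of size $l$. Hence $\eta(H_0)\ge c$. By the scanning rule, some retained $H_i$, possibly $H_0$ itself, contains such an $S$ and has $\eta(H_i)\ge\eta(H_0)$. For this set,

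$$cnI\preceq W_S\preceq W_{H_i}\preceq W_S/\eta(H_i)\preceq CnI.$$

By Theorem 3.1, the corresponding term of (3.3) is at least $c\varphi(k)^{-1}I$. □

Any sample in general position satisfies (3.1) with constants depending on the sample. The proof thus shows that $V^*$ has the maximal breakdown point at every such sample.

The statistic can also inherit the accuracy of another affine equivariant statistic $V_0$ under light contamination. Report $V_0$ in place of $V^*$ whenever $\kappa(V_0,V^*)\le C_0$. This multiplies the bias by at most $C_0$. Since $\varphi(k)$ is bounded for $m\le(n-p)/4$, a suitable $C_0=C_0(\gamma,\alpha)$ ensures that, for such $m$ and on the event above, $V_0$ is reported whenever $\kappa(V_0,\Sigma)\le2$.

## 4. Lower bounds

The lower bounds come from hiding $s$ nearly coplanar points in a sample without greatly changing its distribution. Bounding the second moment of a likelihood ratio averaged over a hidden direction is a standard device; compare Diakonikolas, Kane and Stewart (2017). It enters through the inequality

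$$P_1(E)\le\Big\{P_0(E)\int(dP_1/dP_0)^2\,dP_0\Big\}^{1/2}.\tag{4.1}$$

### 4.1. Arbitrary statistics

Let $\theta=(1+\gamma)/2$, and let $\zeta$ be a standard normal variable, with density $\phi$. Fix $T_0\ge1$ with $P(|\zeta|\le T_0)\ge\theta$. Let $g$ be the density of $\zeta/T_0$ given $|\zeta|\le T_0$, and put $g_0=\max g\ge1/2$.

For every $0<\rho\le\theta$ there is a $T\ge c\{\log(e/\rho)\}^{1/2}$ such that

$$\rho\,g(t/T)/T\le\phi(t)\qquad\text{for all }t.\tag{4.2}$$

Indeed, $T=T_0$ always satisfies (4.2), and $T=\{\log(1/\rho)\}^{1/2}$ does so for small $\rho$.

Given a unit vector $\mathbf a$, an offset $\beta$ and a width $\tau$, let $F$ be the law obtained from $N(0,I)$ by giving $\mathbf a'\mathbf x$ the density $g\{(t-\beta)/\tau\}/\tau$. Define a law $P_1$ for the sample as follows. Independently, choose $\mathbf a$ uniformly on the sphere, $\beta$ uniformly on $[-s^{-1/2},s^{-1/2}]$, and $S$ uniformly among the sets of size $s$. Then draw the points independently, from $F$ on $S$ and from $N(0,I)$ elsewhere.

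**Lemma 4.1.** *There are constants $C_1$ and $\Gamma$, depending only on $\gamma$, with the following property. If $1\le k\le n-p$, $D>\Gamma$ and $\tau=C_1p^{2/k}s/(nD)$, then $s/n\le\theta$ and $\int(dP_1/dP_0)^2dP_0\le C$.*

The proof is in the Appendix.

**Theorem 4.1.** *Let $p\le\gamma n$ and $k=n-p-2m\ge1$. Every scatter statistic satisfies*
$$\sup_{\mu,\Sigma}P_{\mu,\Sigma}\big\{b_m(\mathbf X,\Sigma)\ge c\,\varphi(k)(1+p/k)^{-3}\big\}\ge c.$$

**Proof.** Put $\rho=s/n$, and note that $s=n-2m$. When $\rho\le\theta$, take $T$ as in (4.2) and let

$$\mu_2=\beta\mathbf a,\qquad\Sigma_2=I-\mathbf{aa}'+(\tau/T)^2\mathbf{aa}'.$$

By (4.2), $N(\mu_2,\Sigma_2)$ is a mixture in which $F$ has weight $\rho$. Also, $\kappa(I,\Sigma_2)\ge(T/\tau)^2$. Let $q$ be the supremum over normal models of $P(b_m\ge T/\tau)$.

*Case 1: $D>\Gamma$.* Take $\tau$ from Lemma 4.1, and draw $(\mathbf a,\beta)$ as under $P_1$. Draw a sample $\mathbf X_2$ from $N(\mu_2,\Sigma_2)$, marking the positions which come from the component $F$. The number of marks is binomial with integer mean $s$, so its median is $s$ [Kaas and Buhrman (1980)]. The event $E$ that there are at least $s$ marks thus has probability at least $1/2$.

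On $E$, choose a set $S$ of $s$ marked positions uniformly, and copy these points into $\mathbf X_1$. Off $E$, choose $S$ uniformly and fill it with fresh draws from $F$. In either case, complete $\mathbf X_1$ with fresh standard normal points. By symmetry $S$ is uniform and independent of $(\mathbf a,\beta)$, so $\mathbf X_1$ has law $P_1$.

On $E$, Lemma 2.1 shows that one of the two biases is at least $T/\tau$. By (4.1), $1/2\le(Cq)^{1/2}+q$, and so $q\ge c$. By (2.4),

$$T/\tau\ge c\,\varphi(k)(k/s)p^{-2/k}\ge c\,\varphi(k)(k/s)^3.$$

*Case 2: $D\le\Gamma$.* Fix $\mathbf a$, and take $\beta=0$ and $\tau=g_0\rho/\phi(1)$. If $\tau>1$, then $\varphi(k)k/s$ is bounded, and the claim follows from $b_m\ge1$.

Otherwise $\rho<1/2<\theta$, and $F$ is a component of weight $\rho$ in both $N(0,I)$ and $N(\mu_2,\Sigma_2)$. Draw the two samples with the same marks and the same marked points. Lemma 2.1 gives $2q\ge1/2$, and $T/\tau\ge c\,\varphi(k)k/s$. □

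### 4.2. Equivariant statistics and sparse data

Suppose now that $p\ge\gamma_0n$, with $\gamma_0>0$ fixed. Let $\mathbf X_0$ have law $P_0$. Choose a set $J$ of size $p$ uniformly from the first $n-k$ indices, and let $\{\mathbf a'\mathbf x=\beta\}$, with $\|\mathbf a\|=1$ and a random sign, be the hyperplane through these points. Since $\mathbf a$ is independent of their mean, $\beta$ is $N(0,1/p)$.

Form $\mathbf X_1$ by applying the compression

$$\mathbf x\mapsto\mathbf x-(1-\tau)(\mathbf a'\mathbf x-\beta)\mathbf a\tag{4.3}$$

to the last $k$ points only. Let $P_2(E)=P(\mathbf X_1\in E,\ |\beta|\le3p^{-1/2})$.

**Lemma 4.2.** *There are positive constants $C_2$ and $\delta_0$, depending only on $\gamma$ and $\gamma_0$, with the following property. If $1\le k\le\delta_0n$ and $\tau=C_2/D$, then $\tau<1$ and $\int(dP_2/dP_0)^2dP_0\le C$.*

This proof is also in the Appendix.

**Theorem 4.2.** *Let $\gamma_0n\le p\le\gamma n$ and $k=n-p-2m\ge1$. Every affine equivariant scatter statistic satisfies*
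$$P_{\mu,\Sigma}\{b_m(\mathbf X,\Sigma)\ge c\,\varphi(k)\}\ge c\qquad\text{for all }\mu,\Sigma.$$

**Proof.** If $k>\delta_0n$, then $\varphi(k)$ is bounded and there is nothing to prove. Otherwise take $\tau$ from Lemma 4.2. Let $S$ consist of $J$ and the last $k$ indices. Let $\bar{\mathbf x}$ be the mean of $\mathbf X_0$ over $S$, and put $W=W_S(\mathbf X_0)$.

With $R$ an independent, uniformly distributed orthogonal matrix, form $\mathbf X_2$ from $\mathbf X_0$ by applying

$$\mathbf x\mapsto\bar{\mathbf x}+W^{1/2}RW^{-1/2}(\mathbf x-\bar{\mathbf x})$$

to the points in $S$. Given $J$, the standardized residuals on $S$ are independent of $(\bar{\mathbf x},W)$ and have a rotation invariant law. Hence $\mathbf X_2$ has law $P_0$.

The map (4.3) fixes the points in $J$. On $S$, therefore, $\mathbf X_2$ is an affine image of $\mathbf X_1$. The linear part $A$ of this affine map satisfies

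$$\|A\mathbf a\|^2=\tau^{-2}(\mathbf a'W^{-1}\mathbf a)(\mathbf v'W\mathbf v),\tag{4.4}$$

where $\mathbf v$ is uniform on the sphere and independent of $(\mathbf X_0,J)$. Thus $\mathbf v'W\mathbf v$ is $\chi^2_{s-1}$.

For the middle factor in (4.4), write $W=W_J+U'U$, where $U$ is a $k\times p$ standard normal matrix independent of $W_J$. The null vector of $W_J$ is $\mathbf a$. Let $W_\perp$ and $U_\perp$ be the restrictions of $W_J$ and $U$ to $\mathbf a^\perp$. The Schur complement formula gives

$$E\{(\mathbf a'W^{-1}\mathbf a)^{-1}\}=k-E\operatorname{tr}\{U_\perp(W_\perp+U_\perp'U_\perp)^{-1}U_\perp'\}.$$

The eigenvalues of $W_\perp$ are distributed as those of a Wishart matrix of order $p-1$ with $p$ degrees of freedom. By rotation invariance of $U_\perp$, the trace is distributed as the total leverage of $k$ among $p+k$ exchangeable rows with $p-1$ columns. The displayed expectation is therefore $k-k(p-1)/s=k(k+1)/s$.

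By Markov's inequality and (4.4), with probability at least $1/2$ both $|\beta|\le3p^{-1/2}$ and

$$\|A\mathbf a\|\ge cs/(k\tau)\ge c\,\varphi(k).$$

Apply the affine map to all of $\mathbf X_1$. Its image agrees with $\mathbf X_2$ on $S$, so equivariance and Lemma 2.1 give $b_m(\mathbf X_1,I)\,b_m(\mathbf X_2,I)\ge\|A\mathbf a\|^2$. If $q=P_0\{b_m\ge c\varphi(k)\}$, then (4.1), applied to $P_2$, gives $1/2\le(Cq)^{1/2}+q$. By equivariance, the probability $q$ is the same at every normal model. □

### 4.3. The pole and some consequences

**Theorem 4.3.** *If $n-p-2m\le0$, then for every scatter statistic and every finite $B\ge1$,*
$$\sup_{\mu,\Sigma}P_{\mu,\Sigma}\{b_m(\mathbf X,\Sigma)>B\}=1.$$

**Proof.** Let the first $p-1$ coordinates $\mathbf w$ be standard normal. Let the last be $(1,\mathbf w')\mathbf b+\tau\zeta$, and give $\mathbf b$ the prior $N(0,\Lambda I)$. Given the design matrix $U$ of the first $p$ observations, which is almost surely nonsingular, their last coordinates have law $N(0,\Lambda UU'+\tau^2I)$. For any two fixed values of $\tau$, the total variation distance between these laws tends to zero as $\Lambda\to\infty$.

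The $r$ experiments with $\tau=(2B)^j$, $j=1,\dots,r$, can thus be coupled so that, with probability tending to one, all $r$ samples share their first $p$ points. Since $(\Sigma^{-1})_{pp}=\tau^{-2}$, any two of the covariance matrices have $\kappa\ge4B^2$. By Lemma 2.1, at most one of the samples then has bias at most $B$. Hence $\inf_{\mu,\Sigma}P_{\mu,\Sigma}(b_m\le B)\le1/r$ for every $r$. □

**Corollary 4.1.** *Fix a sufficiently small $\alpha>0$, and consider sequences with $n\to\infty$, $p\le\gamma n$ and $k=n-p-2m\ge1$.*

(a) *If $p$ and $k$ are fixed, then $B_\alpha\asymp n^{1+p/k}(\log n)^{1/2}$.*

(b) *If $p/n\to x>0$ and $k=o(n)$, then*
$$\log B_\alpha\sim\frac nk\{-x\log x-(1-x)\log(1-x)\}.$$

(c) *If $\delta=1-2m/n\to0$, then $B_\alpha=O\{\delta^{-1}(\log\delta^{-1})^{1/2}\}$ if and only if $p\,\delta^{-1}\log\delta^{-1}=O(n)$.*

**Proof.** Theorems 3.2 and 4.1 give $c(k/s)^3\varphi(k)\le B_\alpha\le C\varphi(k)$. Parts (a) and (b) follow, the latter by Stirling's formula.

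In (c), $s=\delta n$. By (2.4), the stated bound on $B_\alpha$ holds if and only if $D$ is bounded, that is, $p\log(n/p)=O(k)$. With $y=s/p$, this reads $\log y+\log\delta^{-1}=O(y-1)$. Since $\delta\to0$, it is equivalent to $\log\delta^{-1}=O(y)$. □

The order in (c) is that of the limit of (1.1) as $n\to\infty$ with $p$ and $\delta$ fixed. Thus more than $p/\delta$ observations suffice to avoid breakdown, but a further factor of order $\log\delta^{-1}$ is needed to attain the large sample bias.

The last result concerns the statistic (3.7) of Tyler (1994) with the logarithmic discrepancy. Let $\sigma_0$ be a fixed multiple of the $h_0$th smallest absolute deviation about the median, where $h_0=(n+p)/2+O(1)$ as maximal breakdown requires. An average of two such order statistics is also allowed, with $h_0$ the larger rank. Let $V(\mathbf Z)$ minimize $\sup_{\mathbf a}|\log\{\sigma_0^2(\mathbf a'\mathbf Z)/\mathbf a'V\mathbf a\}|$.

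**Proposition 4.1.** *If $p/n\to x\in(0,1)$, $k=n-p-2m\to\infty$ and $k=o(n)$, then at normal samples this statistic has $b_m\ge\varphi(k)^{2-o(1)}$ with probability bounded away from zero.*

**Proof.** Work under $P_0$, and apply Lemma 4.1 with $h_0-m-p=k/2+O(1)$ in place of $k$. By (4.1), with probability at least $c$, some $h_0-m$ good points lie within $\tau=\varphi(k)^{-2+o(1)}$ of a hyperplane $\{\mathbf a_0'\mathbf x=\beta\}$ with $|\beta|\le1$.

Replace $m$ other points by $\beta\mathbf a_0$. Since $h_0>n/2+1$ for large $n$, the projected median lies in the same slab, and so $\sigma_0(\mathbf a_0'\mathbf Z)\le C\tau$. With probability tending to one, $\sum_i(\mathbf a'\mathbf z_i)^2\le Cn$ for all unit $\mathbf a$. As $n-h_0\ge cn$, this gives $\sigma_0(\mathbf a'\mathbf Z)\le C$ for all unit $\mathbf a$.

A minimizer cannot be improved by rescaling. Hence the suprema of $\mathbf a'V\mathbf a/\sigma_0^2(\mathbf a'\mathbf Z)$ and of its reciprocal are equal. With $\kappa=\kappa\{V(\mathbf Z),I\}$, the first is at least $c/(\kappa\tau^2)$ and the second is at most $C\kappa$. Thus $\kappa\ge c/\tau$. □

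When $k=o(p)$, the exact order of the minimax bias within the factor $(1+p/k)^3$ remains open, apart from the equivariant case of Theorem 4.2. The range $p/n\to1$ is not covered by the bounds for $k\ge1$.

## APPENDIX

For $0\le r<1$, the ratio of the standard bivariate normal density with correlation $r$ to the product of its marginals is

$$K_r(x,y)=(1-r^2)^{-1/2}\exp\Big\{\frac{rxy}{1+r}-\frac{r^2(x-y)^2}{2(1-r^2)}\Big\}.\tag{A.1}$$

Suppose two laws are obtained from $N(0,I)$ by changing the marginals along unit vectors $\mathbf a$ and $\tilde{\mathbf a}$. Choose signs so that $Q=\mathbf a'\tilde{\mathbf a}\ge0$. The inner product of their density ratios in $L^2\{N(0,I)\}$ is

$$M=E\,K_Q(\xi,\tilde\xi),\tag{A.2}$$

where $\xi$ and $\tilde\xi$ are independent and have the two new marginals. At $Q=1$, this is read as a limit.

Put $Y=(1-Q^2)^{-1/2}$. If $\mathbf a$ is uniform on the unit sphere of a $j$-dimensional subspace and is independent of $\tilde{\mathbf a}$, then

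$$P(Y>y)\le y^{-(j-1)},\qquad y\ge1.\tag{A.3}$$

For $j=1$ this is trivial. For $j\ge2$, the variable $1-Q^2$ is stochastically at least $\mathrm{Beta}\{(j-1)/2,1/2\}$, which is stochastically at least $\mathrm{Beta}\{(j-1)/2,1\}$.

**Proof of Lemma 4.1.** The constant $C_1\ge1$ is determined in Case 3 below and does not depend on $\Gamma$, which is chosen afterwards. By (2.4),

$$\tau sn/k^2\le4C_1(1+C\log D)^4/D.$$

For large $\Gamma$ it may therefore be assumed that

$$\tau sn\le k^2,\qquad\tau^2s\le k,\tag{A.4}$$

and that $\tau$ is smaller than any prescribed constant.

Put $x=p/n$ and $\ell=\log(e/x)$. The condition $D>\Gamma$ implies $k\le p\ell/\log\Gamma$. Since $x\le\gamma<\theta$ and $x\ell^2$ is bounded, a large $\Gamma$ also ensures

$$s\le2p\ell,\qquad s^2/n\le\theta p.\tag{A.5}$$

In particular, $s/n\le\theta$.

Take two independent copies of $(\mathbf a,\beta,S)$, and let $L=|S\cap\tilde S|$. The integral to be bounded equals $E\Psi_L$, where $\Psi_j=EM^j$. In (A.2), $\xi=\beta+\tau U$ and $\tilde\xi=\tilde\beta+\tau\tilde U$, where $U$ and $\tilde U$ have density $g$.

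Two bounds on $M$ are needed. First, drop the negative term in (A.1), and apply $Ee^{tU}\le e^{t^2/2}$ to $U$ and then to $\tilde U$. Since $|\tilde\xi|\le2$, this gives

$$M\le Ye^{1/s+3\tau^2Q^2}\le e^{1/s}Y^{1+6\tau^2}.\tag{A.6}$$

Second, $Q\xi\tilde\xi/(1+Q)\le1/s+\tau^2$. Hence $M\le e^{1/s+\tau^2}N$, where

$$N=Y\,E_{U,\tilde U}\exp\{-Q^2Y^2(\xi-\tilde\xi)^2/2\}.$$

Clearly $N\le Y$, which is at most $\sqrt2$ if $Q^2\le1/2$. If $Q^2>1/2$, integrate the Gaussian kernel against the density of $\xi$. That density is at most $g_0/\tau$ given $\beta$, and at most $\sqrt s/2$ after averaging over $\beta$. In both cases, with $y_0=4g_0/\tau$,

$$N\le\min(Y,y_0),\qquad E_\beta N\le2\sqrt s.$$

Use the first bound on $j-1$ factors of $N^j$, and the second on the remaining factor. By (A.3) in dimension $p$, for $1\le j\le s$,

$$\Psi_j\le2e^{1+\tau^2j}\sqrt s\,\Big\{1+(j-1)\int_1^{y_0}y^{j-p-1}dy\Big\}.\tag{A.7}$$

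Let $\theta_1=(1+\theta)/2$, and divide the values of $L$ into three ranges.

*Case 1: $L\le\theta_1(p-1)$.* For small $\tau$, $(1+6\tau^2)\theta_1$ is bounded away from one. Then (A.3) and (A.6) give $\Psi_L\le C$. If $p=1$, this range contains only $L=0$, and $\Psi_0=1$.

*Case 2: $\theta_1(p-1)<L\le p$.* The variable $L$ is hypergeometric with mean $\lambda=s^2/n$. Expectations of convex functions of $L$ are at most those under the corresponding binomial law [Hoeffding (1963), Theorem 4]. Thus $E(Lz^L)\le\lambda ze^{\lambda(z-1)}$ for $z\ge1$. Taking $z=\theta_1/\theta$ and using (A.5) gives

$$P\{L>\theta_1(p-1)\}\le C\lambda e^{-c_1p},\qquad c_1=\theta_1\log(\theta_1/\theta)-\theta_1+\theta>0.$$

Here $\lambda\le4px\ell^2$ and $\log y_0\le Cp\ell$. The expression in braces in (A.7) is at most $1+p\log y_0$. Once $\tau^2\le c_1/2$, this range contributes at most $Cp^{7/2}e^{-c_1p/2}x\ell^{7/2}$, which is bounded.

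*Case 3: $p<L\le s$.* By (A.4) and (A.7), $\Psi_L\le2e^{1+k}s^{3/2}y_0^{L-p}$. Moreover,

$$P(L=s-j)\le\frac{(sn)^j}{(j!)^2}\binom ns^{-1}.$$

Now $\sum_jt^j/(j!)^2\le e^{2\sqrt t}$, and $sn/y_0\le k^2$. This range therefore contributes at most

$$2e^{1+3k}s^{3/2}y_0^k\binom ns^{-1}\le(C/C_1)^k.$$

The last step uses (2.3), the value of $\tau$, and $s^{3/2}\le p^2(2k)^{3/2}$. The constant $C$ here depends on neither $C_1$ nor $\Gamma$. Taking $C_1\ge C$ completes the proof. □

**Proof of Lemma 4.2.** Take $\delta_0\le\min\{\gamma_0,1-\gamma\}/2$, so that $2k\le p$. Since $D\ge\gamma^{-\gamma_0n/k}$, the constant $\delta_0$ can be decreased, once $C_2$ is chosen, so that $n\tau^{1/8}\le k$. In particular, $\tau<1$.

Take two independent choices $J,\tilde J$ from the same first $n-k$ points. The integral to be bounded is the expectation of $M^k$ over the event $|\beta|,|\tilde\beta|\le3p^{-1/2}$.

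The changed marginal is $N\{(1-\tau)\beta,\tau^2\}$. Its density ratio is $K_r(x_0,\cdot)$, where $r=(1-\tau^2)^{1/2}$ and $x_0=(1-\tau)\beta/r$, so that $|x_0|\le|\beta|$. Correlations multiply along a Gaussian Markov chain, and hence $M=K_{r^2Q}(x_0,\tilde x_0)$. By (A.1), on the event above,

$$M^k\le e^5\min(Y,1/\tau)^k.\tag{A.8}$$

Condition on $J$ and $\tilde J$, and let $j=|J\setminus\tilde J|$. It is shown next that (A.3) holds with this $j$ whenever $j\ge1$. For $j=p$, the two normals are independent and uniform.

For $1\le j<p$, condition also on the common points. Both normals lie in the $(j+1)$-dimensional space orthogonal to their differences, and the common points project to a single point $\mathbf z$ of that space. There $\mathbf a$ is orthogonal to $j$ independent $N(-\mathbf z,I)$ vectors. An orthogonal recombination turns these into one noncentral vector and $j-1$ independent standard normal vectors. Given the noncentral vector, $\mathbf a$ is uniform on the sphere of a $j$-dimensional subspace, independently of $\tilde{\mathbf a}$. This gives (A.3).

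For $j=1$, a better bound is available. The normals are perpendicular, within a plane, to $\mathbf g-\mathbf z$ and $\tilde{\mathbf g}-\mathbf z$. Given the plane, $\mathbf g$ and $\tilde{\mathbf g}$ are standard normal, $\mathbf z$ is $N\{0,I/(p-1)\}$, and the three are independent. The joint density of the two differences is at most a constant times that of two independent $N(0,3I)$ vectors. The angle between them thus has a bounded density, and $P(Y>y)\le C/y$.

It follows that $EY^k\le2$ if $j>2k$. If $1\le j\le2k$, then $P(Y>y)\le Cy^{-j/2}$, and so

$$E\min(Y,1/\tau)^k\le\tau^{-k+j/4}EY^{j/4}\le C\tau^{-k+j/4}.$$

The final bound also holds for $j=0$. The probability of a given value of $j$ is at most $n^{2j}(j!)^{-2}\binom{n-k}p^{-1}$, and $\binom{n-k}p\ge\{(1-\gamma)D/2\}^k$. Summing (A.8) over $j$ bounds the integral by

$$C+C\Big\{\frac2{(1-\gamma)D\tau}\Big\}^k\exp(2n\tau^{1/8})\le C+C\Big\{\frac{2e^2}{(1-\gamma)C_2}\Big\}^k.$$

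It suffices to take $C_2=2e^2/(1-\gamma)$. □
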